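\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\jw}{j\nu}
\newcommand{\kff}{k_{\mathrm{ff}}}
\newcommand{\hkff}{\hat k_{\mathrm{ff}}}
\newcommand{\Hinf}[1]{\|#1\|_\infty}

\begin{document}

\title{Error Bounds and Accumulation in Linear Trail-Following Convoys: A Proof from One Identity and Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that steers along the recorded trails of other vehicles inherits their lateral errors. For a linear, constant-speed model with stabilizing gains, Kumar, Li and Darbha proved two theorems on the $\mathcal L_2$ norms of these errors. When the trails of the leader and the predecessor are blended, the errors stay bounded if the predecessor's weight times the peak gain is below one, and for identical vehicles they can diverge if it is above one. When identical vehicles follow the predecessor alone, a common error with enough low-frequency content accumulates at least polynomially in the convoy length. This note gives simpler, self-contained proofs of both theorems at full strength. One matrix identity replaces the steady-cornering and final-value analysis of the closed loop. Both divergence statements then follow from a pointwise limit and Fatou's lemma, with no estimates on frequency bands. The same argument settles the case of equality for arbitrary norm-bounded disturbances. It also gives the exact accumulation rate when the loop does not amplify and its transfer function equals one only at zero frequency.
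\end{abstract}

\section{Introduction}

Where a road offers no usable lane markings, a convoy can be steered by letting each vehicle track a path fitted to the positions broadcast by those in front \cite{liu}. Whatever a vehicle gets wrong is then handed to the next one. Whether the errors remain bounded in a long convoy is the lateral version of the string stability problem \cite{swaroop,seiler}.

Liu et al.\ showed that error feedback on the predecessor's trail alone amplifies slow errors, and they added the leader's trail to the fit \cite{liu}. Somisetty and Darbha proved boundedness for a scheme that uses both trails \cite{somisetty}. Li, Darbha and Zhou posed the problem in arc length \cite{li1}, and later gave a peak-gain condition for uniform bounds in heterogeneous platoons \cite{li2}. Kumar, Li and Darbha reduced trail following with curvature feedforward to a scalar recursion \cite{kld}. Their main results on this recursion are a threshold for bounded errors \cite[Thm.~1]{kld} and a lower bound on accumulation \cite[Thm.~2]{kld}. We know of no earlier proofs of these two theorems other than theirs.

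This note proves both theorems again, without using any result of \cite{kld}. We keep the vocabulary of that paper.
\begin{itemize}
\item The \emph{lateral error} $e_i$ is the signed distance of vehicle $i$ from the desired path. Vehicle $0$ is the leader.
\item Follower $i$ tracks a \emph{fitted path}, which lies at an \emph{offset} $r_i$ from the desired path. The fit gives weight $\alpha$ to the predecessor's trail and $1-\alpha$ to the leader's.
\item $Q$ is the transfer function from $r_i$ to $e_i$, and $w_i$ is the error that vehicle $i$ adds on its own.
\end{itemize}
The proofs in \cite{kld} are already short, so we say which steps are removed and what is gained.
\begin{enumerate}
\item \emph{One identity for the closed loop.} In \cite{kld}, $Q$ is computed from a determinant and an adjugate. Its behavior near zero frequency is found by solving for steady cornering and applying the final-value theorem to three test trails. Here one change of variables gives $Q=1+s^2G-s^3J$, where $G$ is the response to road curvature and $J$ is analytic at zero (Proposition~\ref{prop:id}). This identity replaces all of those steps.
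\item \emph{Divergence from pointwise limits.} The instability proof in \cite{kld} constructs a band-limited leader error. The accumulation proof chooses a cutoff frequency and bounds every power of $Q$ up to the $N$th uniformly below it. We sum a geometric series, take a pointwise limit, and apply Fatou's lemma (Theorems~\ref{thm:lp}(b) and~\ref{thm:pred}). No band, margin or auxiliary constant has to be chosen. The sufficient condition is still the usual contraction argument, arranged as an induction that gives a smaller bound (Theorem~\ref{thm:lp}(a)).
\item \emph{Sharpness for identical vehicles.} Two complements, which the main proofs do not need, come from the same method. At $\alpha\Hinf{Q}=1$, a case that \cite[Thm.~1]{kld} does not cover, suitable norm-bounded $w_i$ make the errors diverge (Proposition~\ref{prop:eq}). If $\Hinf{Q}=1$ and $Q$ equals one only at zero frequency, our accumulation bound is an asymptotic equality (Proposition~\ref{prop:sharp}).
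\end{enumerate}

The ingredients are classical. The geometric sum, Parseval's theorem and the frequency scale $N^{-1/m}$ all appear in \cite{kld}, and our identity is an algebraic form of the observation made there that a curved trail acts like a curved road. Rescaling frequency so that a high power becomes an exponential is the standard device of central and local limit theorems; see Diaconis and Saloff-Coste \cite{dsc} and Randles and Saloff-Coste \cite{rsc} for complex kernels. The link between the growth of $\sum_nQ^nw$ and the spectrum near $Q=1$ is familiar from rates in the mean ergodic theorem \cite{kach,aloisio}.

\section{Model and control law}
\label{sec:model}

\subsection{Bicycle model in arc length}

The model is that of \cite{kld}. Signals are functions of the arc length $l\in\mathbb R$ of the desired path, and $s$ stands for $d/dl$. A vehicle at constant speed $V>0$ has lateral and heading errors $\x=[e\ \ \tilde\psi]^T$, which obey
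\begin{equation}
\mathbf P(s)\x=C_f\mathbf b\,\delta-\mathbf f\kappa,\quad
\mathbf P(s)=V^2\mathbf Ms^2+\mathbf Cs+\mathbf L.
\label{eq:model}
\end{equation}
Here $\delta$ is the steering angle, $\kappa$ is the road curvature, and $\mathbf M=\left[\begin{smallmatrix}M_t&M_{12}\\M_{12}&I_t\end{smallmatrix}\right]$ is the positive definite inertia matrix of the loaded vehicle. With axle distances $a,b$ and cornering stiffnesses $C_f,C_r$, we have $\mathbf b=[1\ \ a]^T$ and
\begin{gather*}
\mathbf C=\begin{bmatrix}C_f+C_r&aC_f-bC_r\\aC_f-bC_r&a^2C_f+b^2C_r\end{bmatrix},\\
\mathbf L=\begin{bmatrix}0&-(C_f+C_r)\\0&-(aC_f-bC_r)\end{bmatrix},\\
\mathbf f=\begin{bmatrix}M_tV^2+aC_f-bC_r\\M_{12}V^2+a^2C_f+b^2C_r\end{bmatrix}.
\end{gather*}

\subsection{The fitted path and the steering command}

The leader has $r_0=0$, and the followers have
\begin{equation}
r_i=\alpha e_{i-1}+(1-\alpha)e_0,\qquad i\ge1.
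\label{eq:ref}
\end{equation}
A vehicle compares its position with the offset $r$ and its heading with the slope $sr$. It also feeds forward the previewed curvature of the fitted path, with a real gain $\hkff$. Writing $\mathbf v=[1\ \ s]^T$, the steering angle is
\begin{equation}
\delta=A(s)\bigl[\hkff\Pi(s)(\kappa+s^2r)-\mathbf k(s)(\x-\mathbf vr)\bigr].
\label{eq:law}
\end{equation}
The feedback gain is $\mathbf k(s)=[k_e\ \ k_\psi+k_\omega Vs]$. The actuator and the preview filter are
\[
A(s)=\frac{\omega_\delta^2}{V^2s^2+2\zeta_\delta\omega_\delta Vs+\omega_\delta^2},\quad
\Pi(s)=\frac{e^{sL_p}-1}{sL_p},
\]
with $\omega_\delta,\zeta_\delta,L_p>0$. Put $\mathbf H=\mathbf P+C_fA\,\mathbf b\mathbf k$. We assume throughout that the gains are stabilizing, meaning that all roots of $\det\mathbf H(s)/A(s)$ have negative real part. In particular, $\mathbf H(\jw)$ is invertible for every real $\nu$.

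\section{Lateral string stability by pointwise limits}
\label{sec:string}

Because the preview looks ahead, we use two-sided transforms, $E(\jw)=\int_{\mathbb R}e(l)\exp(-\jw l)\,dl$, and set $\Hinf{Q}=\sup_\nu|Q(\jw)|$. The main proofs use two textbook facts \cite{rudin}.
\begin{itemize}
\item \emph{Parseval's theorem:} $2\pi\|e\|_2^2=\int_{\mathbb R}|E(\jw)|^2d\nu$ for $e\in\mathcal L_2$. Hence $\|Qe\|_2\le\Hinf{Q}\|e\|_2$.
\item \emph{Fatou's lemma:} $\liminf_N\int f_N\ge\int\liminf_Nf_N$ for measurable $f_N\ge0$, with the value $\infty$ allowed.
\end{itemize}

\subsection{Error propagation and an identity for $Q$}

Let $\mathbf g=V^2[M_{12}\ \ I_t]^T$, and define
\begin{align*}
G&=[1\ \ 0]\,\mathbf H^{-1}\bigl(\hkff C_fA\Pi\,\mathbf b-\mathbf f\bigr),\\
J&=[1\ \ 0]\,\mathbf H^{-1}\mathbf g.
\end{align*}
Both functions are analytic at every point of the imaginary axis.

\begin{proposition}[Closed-loop identity]
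\label{prop:id}
The lateral error is $e=Qr+w$, where
\begin{equation}
Q=1+s^2G-s^3J,\qquad w=G\kappa.
\label{eq:id}
\end{equation}
Moreover, $Q(\jw)$ and $G(\jw)$ tend to zero as $|\nu|\to\infty$.
\end{proposition}

\begin{proof}
The first column of $\mathbf L$ is zero, and its second column cancels the first column of $\mathbf C$. Therefore
\[
\mathbf P\mathbf v=s^2\mathbf f+s^3\mathbf g .
\]
In the variable $\x-\mathbf vr$, equations \eqref{eq:model} and \eqref{eq:law} thus read
\[
\mathbf H(\x-\mathbf vr)=\bigl(\hkff C_fA\Pi\,\mathbf b-\mathbf f\bigr)(\kappa+s^2r)-s^3\mathbf g\,r .
\]
Multiplying by $[1\ \ 0]\mathbf H^{-1}$ gives \eqref{eq:id}. Finally, by \eqref{eq:model} and \eqref{eq:law}, the coefficients of $r$ and $\kappa$ in $\mathbf H\x$ are bounded on the imaginary axis, while $\mathbf H(\jw)^{-1}=O(\nu^{-2})$ because $\mathbf M$ is invertible.
\end{proof}

In particular, $Q$ is bounded on the axis, is not constant, and has $Q(0)=1$. By \eqref{eq:ref}, the convoy obeys
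\begin{equation}
e_i=Q_i\bigl[\alpha e_{i-1}+(1-\alpha)e_0\bigr]+w_i,\qquad i\ge1,
\label{eq:rec}
\end{equation}
with $e_0=w_0$. As in \cite{kld}, the theorems treat the $w_i$ as arbitrary signals in $\mathcal L_2$. The vehicles are \emph{identical} if $Q_i=Q$ for all $i$.

\begin{remark}
\label{rem:ff}
The first column of $\mathbf H(0)$ is $k_eC_f\mathbf b$. Hence $k_e\ne0$ and $[1\ \ 0]\mathbf H(0)^{-1}C_f\mathbf b=1/k_e$, so
\[
G(0)=\frac{\hkff-\kff}{k_e},\qquad \kff:=k_e[1\ \ 0]\mathbf H(0)^{-1}\mathbf f .
\]
Since $G(0)$ is the steady error per unit curvature, $\kff$ is the exact feedforward gain of \cite{kld}. The expansion in \cite[Prop.~2]{kld} is \eqref{eq:id} truncated after $s^2$.
\end{remark}

\subsection{Following the leader and the predecessor}

Let $u(l)=\exp(-l)$ for $l\ge0$ and $u(l)=0$ otherwise. Its transform $U(s)=1/(1+s)$ has no zeros.

\begin{theorem}[{Bounded errors; cf.\ \cite[Thm.~1]{kld}}]
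\label{thm:lp}
Suppose that $0\le\alpha<1$ and that $\bar q=\sup_i\Hinf{Q_i}$ and $\bar w=\sup_{i\ge1}\|w_i\|_2$ are finite. Put $\rho=\alpha\bar q$.
\begin{enumerate}
\item[(a)] If $\rho<1$, every vehicle satisfies
\[
\|e_i\|_2\le B:=\frac{(1-\alpha)\bar q\,\|e_0\|_2+\bar w}{1-\rho}.
\]
\item[(b)] If $\rho>1$, the vehicles are identical and $\bar w=0$, then $\|e_N\|_2\to\infty$ for every $e_0\in\mathcal L_2$ whose transform is nonzero almost everywhere, for instance $e_0=u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $Q_i(0)=1$, we have $(1-\alpha)\bar q=\bar q-\rho\ge1-\rho$, so $\|e_0\|_2\le B$. If $\|e_{i-1}\|_2\le B$, then \eqref{eq:rec} gives $\|e_i\|_2\le\rho B+(1-\rho)B=B$.

(b) On the nonempty open set of frequencies where $\alpha|Q|>1$, the solution of \eqref{eq:rec} is
\begin{equation}
E_N=E_0+(Q-1)\,\frac{(\alpha Q)^N-1}{\alpha Q-1}\,E_0 .
\label{eq:geo}
\end{equation}
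There $Q\ne1$, so $|E_N|\to\infty$ almost everywhere on this set. Parseval's theorem and Fatou's lemma give $\|e_N\|_2\to\infty$.
\end{proof}

This contains \cite[Thm.~1]{kld}, where the bound in (a) carries the additional term $\bar q\|e_0\|_2+\bar w$, and (b) asserts unboundedness for some $e_0$. The remaining value $\rho=1$ is handled in the same way.

\begin{proposition}[The case of equality]
\label{prop:eq}
For identical vehicles with $\alpha\Hinf{Q}=1$ and $e_0=0$, there are $w_i$ with $\bar w<\infty$ for which $\|e_N\|_2\to\infty$.
\end{proposition}

\begin{proof}
Take $w_i=(\alpha Q)^iu$ for $i\ge1$. Then $\bar w\le\|u\|_2$ and $e_N=N(\alpha Q)^Nu$. The smooth function $|\alpha Q(\jw)|^2$ vanishes at infinity, so it attains its maximum $1$ at some $\nu_0$, and it equals $1+O(N^{-2})$ at $\nu_0+x/N$ for fixed $x$. In
\[
\frac{2\pi\|e_N\|_2^2}{N}=\int_{\mathbb R}\bigl|[(\alpha Q)^NU](\jw_0+jx/N)\bigr|^2dx,
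\]
the integrand therefore tends to $|U(\jw_0)|^2>0$. Fatou's lemma finishes the proof.
\end{proof}

Thus, for identical vehicles and $0\le\alpha<1$, the errors are bounded for every $e_0\in\mathcal L_2$ and every norm-bounded sequence $(w_i)$ exactly when $\alpha\Hinf{Q}<1$. The disturbances matter at equality. If $\rho=1$, $\bar w=0$ and $\alpha Q(\jw)$ never equals $1$, then \eqref{eq:geo} holds at all frequencies and shows that the errors stay bounded.

\subsection{Following the predecessor alone}

\begin{theorem}[{Accumulation; \cite[Thm.~2]{kld}}]
\label{thm:pred}
Consider identical vehicles with $\alpha=1$ and a common error $w_i=w\in\mathcal L_2$, $i\ge0$, whose transform is $W$. Suppose that, as $s\to0$ on the imaginary axis,
\[
Q(s)=1+O(s^m),\qquad W(s)=\gamma s^k+O(s^{k+1}),
\]
where $\gamma\ne0$ and $m\ge2$, $0\le k\le m-1$ are integers. Then $\|e_N\|_2\ge cN^{1-(2k+1)/(2m)}$ for some $c>0$ and all large $N$.
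\end{theorem}

\begin{proof}
Increasing $m$ only strengthens the claim, and $Q$ is analytic and not constant. We may therefore assume that $Q(s)=1+\lambda s^m+O(s^{m+1})$ with $\lambda\ne0$. Put $h=N^{-1/m}$ and fix $s=jx\ne0$. Then $N(Q(hs)-1)\to\lambda s^m$, and hence $Q(hs)^{N+1}\to\exp(\lambda s^m)$. By \eqref{eq:rec}, $E_N=(1+Q+\dots+Q^N)W$, so
\begin{align}
\frac{E_N(hs)}{Nh^k}&=\frac{W(hs)}{h^k}\cdot\frac{Q(hs)^{N+1}-1}{N(Q(hs)-1)}\nonumber\\
&\longrightarrow F(s):=\gamma s^k\,\frac{\exp(\lambda s^m)-1}{\lambda s^m}.
\label{eq:lim}
\end{align}
Parseval's theorem with $\nu=hx$, followed by Fatou's lemma, gives
\begin{equation}
\liminf_{N\to\infty}\frac{\|e_N\|_2^2}{N^2h^{2k+1}}\ge\frac1{2\pi}\int_{\mathbb R}|F(jx)|^2dx>0.
\label{eq:fatou}
\end{equation}
Since $N^2h^{2k+1}=N^{2-(2k+1)/m}$, this is the claim.
\end{proof}

To apply the theorem to a road, let $\kappa\in\mathcal L_2$ have compact support, and let $p$ be the order of vanishing of its transform at zero. The road \emph{ends turned} if $\int\kappa\,dl\ne0$, which is the case $p=0$. It \emph{ends shifted} if $\int\kappa\,dl=0$ but its linearized lateral displacement $-\int l\kappa\,dl$ is nonzero, which is the case $p=1$.

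\begin{corollary}[Turned and shifted roads]
\label{cor:road}
Let $\alpha=1$, let all vehicles have the same model and gains, and let $w_i=G\kappa$ on a road with $p\in\{0,1\}$. For some $c>0$ and all large $N$,
\[
\|e_N\|_2\ge
\begin{cases}
cN^{(3-2p)/4}&\text{if }\hkff\ne\kff,\\
cN^{(3-2p)/6}&\text{if }\hkff=\kff\text{ and }G'(0)\ne0.
\end{cases}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:id} and Remark~\ref{rem:ff}, Theorem~\ref{thm:pred} applies with $(m,k)=(2,p)$ in the first case and $(m,k)=(3,p+1)$ in the second.
\end{proof}

These are the four cases discussed in \cite{kld}, where $G'(0)\ne0$ is assumed as the generic situation. The preview length enters $G$ only through $\Pi(s)=1+L_ps/2+O(s^2)$, so $G'(0)$ is affine in $L_p$ with slope $\hkff/(2k_e)$. When $\hkff\ne0$, the condition thus excludes at most one preview length.

The last result shows when Fatou's lemma loses nothing.

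\begin{proposition}[Exact rate]
\label{prop:sharp}
In Theorem~\ref{thm:pred}, let $m$ be the exact order of the zero of $Q-1$ at the origin. If $\Hinf{Q}=1$ and $Q(\jw)\ne1$ for all $\nu\ne0$, then
\[
\lim_{N\to\infty}\frac{\|e_N\|_2^2}{N^{2-(2k+1)/m}}=\frac1{2\pi}\int_{\mathbb R}|F(jx)|^2dx<\infty .
\]
\end{proposition}

\begin{proof}
Since $|Q|\le1$, we have $|E_N|\le|W|\min\{N+1,\,2/|Q-1|\}$. Fix a small $\eta>0$. On $|\nu|\ge\eta$ the function $|Q-1|$ has a positive lower bound, so these frequencies contribute $O(1)$ to $\|e_N\|_2^2$. This is negligible because $2k+1<2m$. On $|hx|<\eta$ the left side of \eqref{eq:lim} is bounded in modulus by a fixed multiple of $|x|^k\min\{1,|x|^{-m}\}$, which is square integrable because $k\le m-1$. Dominated convergence then replaces Fatou's lemma in \eqref{eq:fatou}.
\end{proof}

\section{Conclusions}

The two string stability theorems of \cite{kld} follow from three observations:
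\begin{itemize}
\item measuring the state from the fitted path gives $Q=1+s^2G-s^3J$;
\item below the threshold, one bound on the error passes unchanged from each vehicle to the next;
\item for identical vehicles with a common added error, the solution is a geometric sum, and Fatou's lemma turns its pointwise limit into a lower bound on the norm.
\end{itemize}
All statements concern $\mathcal L_2$ norms in the linear, constant-speed model. The adaptive feedforward law and the numerical results of \cite{kld} are separate matters and were not re-examined here.

\end{document}
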